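\documentclass[11pt]{article}
\usepackage{fullpage,mathpazo}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem*{conj}{Conjecture}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\title{\bf Provable Feature Space Partitions for Arbitrary Kernels\\ by Worst-Case Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioned kernel methods replace one large model by $Q$ local models of dimension $r$. We give an algorithm that, for every kernel and every data set, comes within a factor $1+\eps$ of the approximation error of the best such partition. For fixed $k$ and $\eps$, it runs in polynomial time and returns $O(Qr^{k-1}\log n)$ cells of dimension $O(rQ^{1/k})$. In quasi-polynomial time it reaches dimension $O(r)$. Nothing is assumed about the angles between cells or the distribution of the data. The underlying problem is projective clustering, for which earlier worst-case methods take time exponential in $r$ or $Q$, or use dimension $Qr$. We deduce risk bounds that compete with every partition, and give conditional evidence that the exponent of $r$ is nearly optimal.
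\end{abstract}

\section{Introduction}

The cost of a kernel method is governed by the number of features attached to each data point. Global solvers reduce this number to roughly the effective dimension of the problem \cite{falkon,musco}. Partitioning promises more: if the data split into $Q$ cells, each described by $r$ features, then a point pays only for its own cell. The promise depends on finding the cells.

Three bodies of work bear on this task. The first studies partitioned kernel estimators. Its guarantees concern specific kernels on geometric cells \cite{meister}, or assume that a partition with good properties is given \cite{tandon,muecke}. Carratino, Vigogna, Calandriello and Rosasco \cite{park} proposed to partition the feature space itself, and bounded the risk of their estimator, ParK, through the angles between the local subspaces. They named as their main theoretical limitation that nothing is proved about the partition their algorithm finds. The second body of work is subspace clustering and robust subspace recovery. Efficient algorithms are known there for separated subspaces, or for suitably distributed or randomly perturbed points \cite{ssc,candes,bcpv,bakshi,yau}. The third is projective clustering, which asks for the $Q$ subspaces of dimension $r$ closest to an arbitrary point set. To our knowledge, its algorithms either take time exponential in $r$ or in $Q$ \cite{drvw,ffss,gpca}, or return subspaces of dimension about $Qr$, which is what a global model already achieves.

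We show that most of this gap can be closed with no assumption on the data, by allowing more cells. For any fixed $k$, our algorithm runs in polynomial time, nearly matches the error of the best partition, and uses local dimension $O(rQ^{1/k})$. The number of cells depends on the sample size only through a logarithm. The proof rests on a dichotomy. After a suitable whitening of the feature space, a point either lies near one low-dimensional subspace, or belongs to a family with small average correlations. In that family, points near a common low-dimensional subspace must still be strongly correlated. Reweighting the data by their squared correlation with a centroid therefore concentrates the mass on the centroid's subspace, and this can happen only a few times. On the resulting partition we build an estimator whose bias competes with the best partition and whose variance is that of a global method.

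Section~\ref{sec:bg} formulates the problem. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} states its guarantees. Section~\ref{sec:concl} lists what remains open. Proofs are in Appendix~\ref{sec:app}.

\section{Background}\label{sec:bg}

We observe $y_i=f_*(x_i)+\xi_i$ for $i\in[n]$, at fixed inputs $x_i$, and write $Y=(y_i)_i$. Functions are identified with their vectors of values. The excess risk of an estimate is $\rr(\hat f)=\frac1n\|\hat f-f_*\|^2$, where $\|\cdot\|$ denotes the Euclidean or spectral norm.

Let $K$ be a kernel with reproducing kernel Hilbert space $\hh$ and kernel matrix $K_n$. In an orthonormal basis of their span, the features $K(x_i,\cdot)$ become vectors $\phi_i\in\R^d$ with $d\le n$. They are the rows of a matrix $\Phi$ with $\Phi\Phi^\top=K_n$. Every $f\in\hh$ has values $\Phi w$ for some $w$ with $\|w\|\le\|f\|_\hh$. The covariance and the effective dimension are
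\[
T=\frac1n\sum_{i}\phi_i\phi_i^\top,\qquad \nn(\la)=\Tr\big(T(T+\la I)^{-1}\big).
\]
For a cell $q$ of a partition of $[n]$, we write $\rho_q$ for its fraction of the points. We define $T_q$ and $\nn_q$ in the same way, averaging over the cell.

A \emph{$(Q,r)$-model} is a subspace $F=\bigoplus_qF_q$ of $\R^n$, where $q$ runs over a partition with at most $Q$ cells, the vectors of $F_q$ vanish outside cell $q$, and $\dim F_q\le r$. For example, ParK with at most $r$ Nystr\"om centers per cell takes values in a $(Q,r)$-model. With $\Pi_F$ the orthogonal projection onto $F$, put
\[
\cA(F)=\frac1n\|(I-\Pi_F)\Phi\|_{\mathrm F}^2,\qquad \cB(F)=\frac1n\|(I-\Pi_F)\Phi\|^2 .
\]
The first is the expected approximation error for a target drawn from $N(0,K_n)$. The second is the largest approximation error over the unit ball of $\hh$. We denote their minima over $(Q,r)$-models by $\cA_*$ and $\cB_*$.

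Models correspond to families of subspaces of the feature space. The rows of $\Pi_F\Phi$ in one cell span at most $r$ dimensions. Conversely, let $\widetilde\Phi$ have rank at most $r$ on each of $Q$ cells. The column spaces of its blocks form a $(Q,r)$-model $F$ with $(I-\Pi_F)\widetilde\Phi=0$, so that
\begin{equation}\label{eq:corr}
\Phi^\top(I-\Pi_F)\Phi\preceq(\Phi-\widetilde\Phi)^\top(\Phi-\widetilde\Phi).
\end{equation}
It follows that
\begin{equation}\label{eq:pc}
\cA_*=\min_{\dim U_1,\dots,\dim U_Q\le r}\ \frac1n\sum_i\min_q\dist(\phi_i,U_q)^2 ,
\end{equation}
which is the projective clustering objective. Deciding whether it vanishes is NP-hard already for $r=2$ and $d=3$ \cite{mt}. Some slack in $Q$ or $r$ is therefore unavoidable.

\section{Algorithm}\label{sec:alg}

Distances between features need not reveal a good partition. Let $e_1,\dots,e_Q$ be the standard basis of $\R^Q$. The subspaces $\{(u,\,s\,u\otimes e_q):u\in\R^r\}$ are linearly independent for every $s>0$, yet for small $s$ distances hardly depend on $q$. Our method therefore changes the metric, and changes it again after each centroid is chosen. It uses no labels. Throughout, $\eps\in(0,1]$ is an accuracy parameter and
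\[
b=16r/\eps^2 .
\]

\subsection{Whitening with bounded leverage}

Let $\mu$ be a nonzero measure on $[n]$ with total mass $|\mu|$. Whitening by the covariance of $\mu$ is unreliable, since a few points can account for most of its effective dimension. Algorithm~\ref{alg:whiten} downweights such points until the effective dimension is at most $4R$. It is a regularized relative of Forster's transform \cite{forster}, of outlier removal \cite{dv}, and of the reweighting of \cite{cohen}.

\begin{algorithm}[ht]
\caption{\textsc{Whiten}$(\mu,R,\delta)$}\label{alg:whiten}
\begin{algorithmic}[1]
\STATE Set $\eta=(1+\eps)\delta^2/R$, and $w_i=1$ for all $i$
\LOOP
\STATE $\Sigma=\eta I+|\mu|^{-1}\sum_i\mu(i)\,w_i\,\phi_i\phi_i^\top$, and $\ell_i=\phi_i^\top\Sigma^{-1}\phi_i$ for all $i$
\STATE If $\Tr(I-\eta\Sigma^{-1})\le4R$, leave the loop
\STATE Halve $w_i$ for every $i$ with $w_i\ell_i>2R$
\ENDLOOP
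\STATE Let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $(1+\eps)\eta$
\STATE Return $W$, the set $J=\{i:\ell_i>R\}$, and the unit vectors $v_i=\Sigma^{-1/2}\phi_i/\sqrt{\ell_i}$ for $i\in J$
\end{algorithmic}
\end{algorithm}

\subsection{Finding one cell}

Algorithm~\ref{alg:probe} alternates whitening with reweighting around a random centroid. Inner products of whitened points were used as an affinity in \cite{ck}, and to find clusters in \cite{dsw}. Repeated conditioning on chosen points comes from algorithms for dense subgraphs \cite{fs,bccfv}, and reweighting by squares appears in \cite{bks}.

\begin{algorithm}[ht]
\caption{\textsc{Probe}$(S,\delta,R_1,\dots,R_k)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Let $\mu_1$ be the counting measure on $S\subseteq[n]$
\FOR{$t=1,\dots,k$}
\STATE $(W_t,J,(v_i))=\textsc{Whiten}(\mu_t,R_t,\delta)$; if $\mu_t(J)=0$, leave the loop
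\STATE Draw a centroid $j\in J$ with probability $\mu_t(j)/\mu_t(J)$
\STATE Set $\mu_{t+1}(i)=\mu_t(i)\langle v_i,v_j\rangle^2$ for $i\in J$, and $\mu_{t+1}(i)=0$ otherwise
\ENDFOR
\STATE Return the subspaces $W_t$ computed
\end{algorithmic}
\end{algorithm}

\subsection{The partition and the estimator}

\textbf{Partition.} Algorithm~\ref{alg:part} removes one cell at a time, following the peeling scheme of \cite{ffss}. Up to ties, a cell consists of the features in a tube around a subspace that lie in no earlier tube. Projecting each feature onto the subspace of its cell gives a matrix $\widetilde\Phi$, and hence a model $F$ as in Section~\ref{sec:bg}.

\begin{algorithm}[ht]
\caption{\textsc{Partition}}\label{alg:part}
\begin{algorithmic}[1]
\REQUIRE Features of norm at most $\kappa$, integers $Q,r,k\ge1$, accuracy $\eps$, precision $\zeta\in(0,\kappa]$
\STATE Set $\alpha=\eps/Q$, \ $R=b(2/\alpha)^{1/k}$, \ $\gamma=\alpha/(2b^{k-1})$, \ $S=[n]$
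\WHILE{$S\ne\emptyset$}
\FOR{$\delta=\zeta(1+\eps)^j$ with $j=0,\dots,\lceil\log_{1+\eps}(\kappa/\zeta)\rceil$}
\STATE Run \textsc{Probe}$(S,\delta,R,\dots,R)$ independently $\lceil2(2/\alpha^2)^{k-1}\log n\rceil$ times
\ENDFOR
\STATE Among the subspaces returned, choose the one that minimizes the $\lceil\gamma|S|\rceil$-th smallest distance to a point of $S$
\STATE Make its $\lceil\gamma|S|\rceil$ nearest points in $S$ a cell, and remove them from $S$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\textbf{Estimator.} Given a model $F$ and $\la>0$, let $G\subseteq F$ be spanned by the eigenvectors of $\frac1n\Pi_FK_n\Pi_F$ with eigenvalue above $\la$. We set
\begin{equation}\label{eq:est}
\bar f=\Pi_GY .
\end{equation}
Compression does not increase eigenvalues, so $\dim G\le2\nn(\la)$. Suppose $F$ has $Q'$ cells of dimension at most $r'$. Then $\Pi_G=BZZ^\top B^\top$, where $B$ is a block diagonal orthonormal basis of $F$ and $Z$ has size $\dim F\times\dim G$. Once $B$ and $Z$ are stored, each response vector costs
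\begin{equation}\label{eq:cost}
O\big(nr'+Q'r'\nn(\la)\big)
\end{equation}
operations. Table~\ref{tab} compares the construction of the partition with earlier methods.

\begin{table}[ht]
\centering\small
\caption{Worst-case guarantees for problem \eqref{eq:pc}, with $\eps$ fixed.}\label{tab}
\begin{tabular}{lllll}
\toprule
& cells & dimension & error factor & time\\
\midrule
principal components & $1$ & $Qr$ & $1$ & polynomial\\
\cite{drvw} & $Q$ & $r$ & $1+\eps$ & $n^{\mathrm{poly}(Q,r)}$\\
\cite{ffss} & $(Qr\log n)^{O(r)}$ & $r$ & $2^{O(r)}$ & $nd\,(Qr\log n)^{O(r)}$\\
here, $k$ fixed & $O(Qr^{k-1}\log n)$ & $O(rQ^{1/k})$ & $1+\eps$ & polynomial\\
here, $k\approx\log Q$ & $(2r)^{O(\log Q)}\log n$ & $O(r)$ & $1+\eps$ & $\widetilde O(nd^2)\,(Qr)^{O(\log Q)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Local features vs local estimators}

Earlier partitioned methods fit each cell on its own. Their variance grows with the sum of the local dimensions, so extra cells are statistically expensive. In \eqref{eq:est} the cells only provide a short description of each point, and a small global step fixes the number of degrees of freedom. Extra cells then affect only the second term of \eqref{eq:cost}. This is why we can afford to relax their number.

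\section{Theory}\label{sec:theory}

\subsection{Definitions and assumptions}

We assume $n\ge3$ and $K(x_i,x_i)\le\kappa^2$ for all $i$. In risk bounds, the noise variables are independent and centered, with variance at most $\sigma^2$. Probabilities refer to the random choices of the algorithm, and expectations to the data given those choices. Running times count real arithmetic operations given $\Phi$, with cost $O(d^3)$ for a $d\times d$ eigendecomposition. For $e\in\R^n$ we write $\|e\|_p=(\frac1n\sum_i|e_i|^p)^{1/p}$, with the maximum for $p=\infty$.

\subsection{Main results}

We begin with the dichotomy announced in the introduction.

\begin{prop}\label{prop:whiten}
Let $R\ge1$, $\delta>0$ and $\Lambda=1+\log(1+\kappa^2R/\delta^2)$. Algorithm~\ref{alg:whiten} stops after at most $1+4\Lambda\log(d\Lambda)$ halving rounds, and its output has the following properties.
\begin{enumerate}
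\item[(i)] $\dim W\le8R/\eps$, and $\dist(\phi_i,W)\le(1+\eps)\delta$ for all $i\notin J$.
\item[(ii)] $\sum_{i\in J}\mu(i)\langle v_i,v\rangle^2\le|\mu|/R$ for every unit vector $v$.
\item[(iii)] If the points of $A\subseteq J$ lie within distance $\delta$ of a subspace of dimension at most $r$, then
\[
\sum_{i,j\in A}\mu(i)\mu(j)\langle v_i,v_j\rangle^2\ge4\mu(A)^2/b .
\]
\end{enumerate}
\end{prop}

By (ii), any centroid divides the total mass by at least $R$. By (iii), a good centroid divides the mass near its own subspace by only about $b$. The share of that subspace thus grows by a factor $R/b$, unless (i) has already captured much of it. Since a share cannot exceed one, a capture must occur.

\begin{prop}\label{prop:cell}
Let $A\subseteq S$ be nonempty with $|A|\ge\alpha|S|$, and let its points lie within distance $\delta$ of a subspace of dimension at most $r$. Suppose that $R_t\ge b$ for all $t$ and that $\prod_{t=1}^k(R_t/b)>1/\alpha$. With probability at least $(\alpha^2/2)^{k-1}$, Algorithm~\ref{alg:probe} returns some $W_t$ within distance $(1+\eps)\delta$ of at least $|A|/(2b^{t-1})$ points of $A$.
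\end{prop}

The closest earlier result is that of Hardt and Moitra \cite{hm}. They recover a subspace whose share of the points exceeds its share of the dimension, which corresponds to $k=1$ and to dimension $r/\alpha$. They also give evidence that exact recovery is hard beyond this threshold. The threshold $r/\alpha^{1/k}$ was reached in \cite{bcpv} for randomly perturbed points. Proposition~\ref{prop:cell} reaches it for arbitrary points, at the price of capturing only part of $A$. For building a partition that is enough, as our main theorem shows.

\begin{thm}\label{thm:main}
Let $\eps\in(0,1/5]$. Algorithm~\ref{alg:part} runs in time $nd^2(Qr/\eps)^{O(k)}\log^{O(1)}(n\kappa/\zeta)$. It returns at most $Q'$ cells, with subspaces of dimension at most $r'$, where
\[
Q'=1+\frac{2Q}{\eps}\Big(\frac{16r}{\eps^2}\Big)^{k-1}\log n,\qquad
r'=\frac{128\,r}{\eps^3}\Big(\frac{2Q}{\eps}\Big)^{1/k}.
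\]
Let $e_i'$ be the distance from $\phi_i$ to the subspace of its cell. With probability at least $1-1/n$, for all subspaces $U_1,\dots,U_Q$ of dimension at most $r$ and all $p\in[1,\infty]$,
\[
\|e'\|_p\le(1+4\eps)\,\|e\|_p+2\zeta,\qquad\text{where } e_i=\min_q\dist(\phi_i,U_q).
\]
\end{thm}

The precision $\zeta$ affects only the running time, and only through its logarithm. For $k=\lceil\log_2(2Q/\eps)\rceil$ the dimension is at most $256r/\eps^3$, whatever the value of $Q$. The theorem also controls local effective dimensions, which determine the size of local Nystr\"om models.

\begin{cor}\label{cor:dim}
Suppose that some partition into $Q$ cells has $\nn_q(\la)\le r/2$ for all $q$. Take $\eps=1/5$ and $\zeta^2\le\la$. With probability at least $1-1/n$, the cells $c$ of Algorithm~\ref{alg:part} satisfy
\[
\sum_c\rho_c\,\nn_c(\la)\le r'+26r=O(rQ^{1/k}).
\]
\end{cor}

The factor $Q^{1/k}$ is needed only when many subspaces are crowded into few dimensions. When the data really occupy about $Qr$ dimensions, one centroid per cell gives nearly the optimal local dimension.

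\begin{prop}\label{prop:spread}
Suppose that every feature is within distance $\delta>0$ of one of $Q$ subspaces of dimension at most $r$. Suppose also that, for some $D>0$, every subspace $W$ is within distance $2\delta$ of at most $n\dim(W)/D$ features. Given $Q,r,D,\delta$, one can find, in time polynomial in $n,Q,r,\log(2+\kappa/\delta)$ and with probability at least $1-1/n$, a partition into at most $1+64Qr\log n$ cells with subspaces $W_c$ such that $\|e'\|_\infty\le2\delta$ and
\[
\sum_c\rho_c\dim W_c=O\Big(r\cdot\frac{Qr}{D}\,\log n\Big).
\]
\end{prop}

We now turn to regression. Part (i) below uses a variant of Algorithm~\ref{alg:part} that prevents the errors of different cells from accumulating in one direction. It is described in Appendix~\ref{app:risk}.

\begin{thm}\label{thm:risk}
Let $k\ge2$ and $\eps=1/5$. For each statement below, one can compute a model within the bounds of Theorem~\ref{thm:main} on time, cells and dimension, such that the estimator \eqref{eq:est} satisfies the statement with probability at least $1-1/n$.
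\begin{enumerate}
\item[(i)] For all $f_*\in\hh$ and $\la>0$,
\[
\E\,\rr(\bar f)\le\big(\la+40(\cB_*+\zeta^2)\log n\big)\|f_*\|_\hh^2+\frac{2\sigma^2\nn(\la)}{n}.
\]
\item[(ii)] Let $f_*\sim N(0,K_n)$, let the noise be $N(0,\sigma^2I)$ and independent of $f_*$, and take $\la=\sigma^2/n$. Let $\hat f$ be any estimator with values in a $(Q,r)$-model chosen independently of $f_*$ and the noise. Then
\[
\E\,\rr(\bar f)\le6\,\E\,\rr(\hat f)+22\zeta^2 .
\]
\end{enumerate}
\end{thm}

To compare with \cite{park}, let $P_q$ project $\hh$ onto the span of the features in cell $q$. Suppose that \emph{some} partition satisfies $\nn_q(\la/\rho_q)\le r/2$ for all $q$, and $\sum_q\|P_qf\|_\hh^2\le\beta\|f\|_\hh^2$ for all $f$, with $\beta\ge1$. These are the two quantities that govern the analysis of ParK. Keep in each cell the eigenfunctions of $T_q$ with eigenvalue above $\la/\rho_q$. This gives a $(Q,r)$-model that approximates $f$ with error at most $\sum_q\la\|P_qf\|_\hh^2$, so $\cB_*\le\beta\la$. Without knowing that partition, and with $\zeta^2\le\la$, we obtain
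\[
\E\,\rr(\bar f)=O\big(\beta\la\log n\,\|f_*\|_\hh^2+\sigma^2\nn(\la)/n\big).
\]
No angle appears in the variance. If moreover $Qr=O(\nn(\la))$, as for $Q$ orthogonal cells of equal effective dimension, then $r'=O(\nn(\la)/Q^{1-1/k})$. For fixed $k$, the cost \eqref{eq:cost} is then $O(nr'\log n)$ whenever $\nn(\la)^2r^{k-2}=O(n)$. For $k=2$ this includes the standard choice $\la=\kappa^2/\sqrt n$.

Finally, we ask whether the factor $r^{k-1}$ is necessary. We use the following case of the Hypergraph Dense versus Random conjecture of Chlamt\'a\v{c}, Dinitz and Makarychev \cite{cdm}.

\begin{conj}
Fix reals $1<a'<a$ and an integer $h>a$, and let $r=\lfloor\sqrt d\rfloor$. No randomized polynomial-time algorithm distinguishes, with probability tending to one, between two kinds of $h$-uniform hypergraphs on $d$ vertices: a random one with edge probability $d^{a-h}$, and an arbitrary one in which some $r$ vertices span at least $r^{a'}$ edges.
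\end{conj}

\begin{prop}\label{prop:lower}
Assume the conjecture, and fix $k\ge3$, $c\in(0,1)$ and $C\ge1$. No polynomial-time algorithm solves the following problem with probability at least $1/2$. Given $Q$, $r$, and $n$ vectors in $\{0,1\}^d$ of which at least $n/Q$ lie in a subspace of dimension $r$, find at least $n/(Qr^{k-2-c})$ of them that span at most $CrQ^{1/k}$ dimensions.
\end{prop}

Proposition~\ref{prop:cell} captures $\Omega(n/(Qr^{k-1}))$ points at this order of dimension, to any desired precision. For the task of finding one cell, its exponent is therefore conditionally optimal up to an additive one.

\section{Conclusions and limitations}\label{sec:concl}

For any kernel and any data, a partition that competes with the best one can be computed efficiently if some additional cells are allowed. Orthogonality plays no role in the guarantee. It is replaced by the fact that points near a low-dimensional subspace stay correlated after a regularized whitening.

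Several limitations remain. The guarantee is for a new construction, and says nothing about the greedy Voronoi rule of \cite{park}. Building the partition costs more than one global fit, so the saving appears when the same inputs are used with many responses. Some overhead of this kind is to be expected: approximating the ridge coefficients can require $\Omega(n\nn(\la))$ kernel evaluations even when every feature is a standard basis vector \cite{fwy}. The analysis is in fixed design, the constants are large, and we report no experiments. Proposition~\ref{prop:lower} is conditional and concerns a single cell. Whether a whole partition with $\mathrm{poly}(Q,r)\log n$ cells of dimension $O(r)$ can be found in polynomial time is open.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Controlling one cell}

\begin{proof}[Proof of Proposition~\ref{prop:whiten}]
\emph{Termination.} Put
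\[
N=\Tr(I-\eta\Sigma^{-1})=\frac1{|\mu|}\sum_i\mu(i)w_i\ell_i,\qquad L=\log\det(\Sigma/\eta).
\]
Each eigenvalue $x$ of $\Sigma/\eta$ lies in $[1,1+\kappa^2R/\delta^2]$ and satisfies
\[
1-1/x\le\log x\le(1-1/x)(1+\log x).
\]
Hence $N\le L\le\Lambda N\le\Lambda d$. If $N>4R$, the indices with $w_i\ell_i>2R$ contribute at least $N-2R\ge N/2$ to $N$. Let $\Sigma'$ and $L'$ be the values after these weights are halved. By concavity of $\log\det$,
\[
L'\le L-\Tr\big(\Sigma^{-1}(\Sigma-\Sigma')\big)\le L-N/4\le\Big(1-\frac1{4\Lambda}\Big)L .
\]
A halving round takes place only if $L\ge N>4$, which gives the bound on the number of rounds.

\emph{Part (i).} An eigenvalue of $\Sigma$ above $(1+\eps)\eta$ contributes at least $\eps/(1+\eps)\ge\eps/2$ to $N\le4R$. This bounds $\dim W$. Since $I-\Pi_W\preceq(1+\eps)\eta\Sigma^{-1}$, for $i\notin J$ we have
\[
\dist(\phi_i,W)^2\le(1+\eps)\eta\ell_i\le(1+\eps)\eta R=(1+\eps)^2\delta^2 .
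\]

\emph{Part (ii).} We claim that $w_i\ell_i>R$ for all $i\in J$. This is clear if $w_i=1$. Otherwise, $w_i\ell_i$ exceeded $2R$ just before $w_i$ was last halved, and $\ell_i$ never decreases because $\Sigma$ never increases. Therefore
\[
\sum_{i\in J}\mu(i)v_iv_i^\top\preceq\frac1R\,\Sigma^{-1/2}\Big(\sum_i\mu(i)w_i\phi_i\phi_i^\top\Big)\Sigma^{-1/2}\preceq\frac{|\mu|}{R}I .
\]

\emph{Part (iii).} Let $U$ be the subspace, and let $\Pi$ be the orthogonal projection onto $\Sigma^{-1/2}U$. For $i\in A$, using $\Sigma\succeq\eta I$ and $\ell_i>R$,
\[
1-\|\Pi v_i\|^2\le\frac{\|\Sigma^{-1/2}(\phi_i-\Pi_U\phi_i)\|^2}{\ell_i}\le\frac{\delta^2}{\eta R}=\frac1{1+\eps}.
\]
Thus $\|\Pi v_i\|^2\ge\eps/2$. For $X=\sum_{i\in A}\mu(i)v_iv_i^\top$, the Cauchy--Schwarz inequality gives
\[
\frac\eps2\,\mu(A)\le\Tr(\Pi X)\le\sqrt r\,\|X\|_{\mathrm F}.
\]
The double sum in the statement equals $\|X\|_{\mathrm F}^2$, and $\eps^2/(4r)=4/b$.
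\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
We always have $\mu_t(i)\le1$. By Proposition~\ref{prop:whiten}(ii), we also have $|\mu_t|\le|S|/(R_1\cdots R_{t-1})$. Call level $t\le k+1$ \emph{regular} if $\mu_t$ is defined and $\mu_t(A)\ge|A|/b^{t-1}$. Level $1$ is regular. At a regular level,
\begin{equation}\label{eq:share}
1\ge\frac{\mu_t(A)}{|\mu_t|}\ge\alpha\prod_{s<t}\frac{R_s}{b}\ge\alpha .
\end{equation}
In particular, level $k+1$ is never regular.

Call a regular level $t\le k$ \emph{successful} if $\mu_t(A\setminus J)\ge\mu_t(A)/2$, where $J$ is the set computed at that level. In that case $|A\setminus J|\ge|A|/(2b^{t-1})$, and Proposition~\ref{prop:whiten}(i) gives the desired conclusion.

Now let level $t\le k$ be regular but not successful, and put $A'=A\cap J$. By \eqref{eq:share},
\[
\mu_t(A')>\mu_t(A)/2\ge\alpha|\mu_t|/2 .
\]
For $j\in A'$ let $z_j=\sum_{i\in A'}\mu_t(i)\langle v_i,v_j\rangle^2$. This is the value of $\mu_{t+1}(A)$ if $j$ is the centroid. Let
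\[
\Gamma=\{j\in A':z_j\ge2\mu_t(A')/b\}.
\]
A centroid in $\Gamma$ makes level $t+1$ regular. By Proposition~\ref{prop:whiten}(iii),
\[
\sum_{j\in A'}\mu_t(j)z_j\ge4\mu_t(A')^2/b ,
\]
and the indices outside $\Gamma$ contribute at most $2\mu_t(A')^2/b$. By Proposition~\ref{prop:whiten}(ii), $z_j\le|\mu_t|/R_t\le|\mu_t|/b$. Hence
\[
\mu_t(\Gamma)\ge\frac{2\mu_t(A')^2}{|\mu_t|}\ge\frac{\alpha^2}{2}|\mu_t| .
\]
So, given the past, level $t+1$ is regular with probability at least $\alpha^2/2$. This is impossible for $t=k$, so level $k$ is successful whenever it is regular. A successful level is therefore reached with probability at least $(\alpha^2/2)^{k-1}$.
\end{proof}

\subsection{Controlling the partition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After $j$ steps at most $ne^{-\gamma j}$ points remain, so there are at most $1+\gamma^{-1}\log n=Q'$ cells. Their subspaces have dimension at most $8R/\eps=r'$. One round of Algorithm~\ref{alg:whiten} costs $O(nd^2)$. Multiplying by the numbers of rounds, levels, repetitions, radii and cells gives the running time.

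For nonempty $S$, let $\delta(S)\le\kappa$ be the least radius such that some subspace of dimension at most $r$ is within that radius of at least $\alpha|S|$ points of $S$. The minimum exists by compactness. Some radius tried by the algorithm lies between $\max\{\delta(S),\zeta\}$ and $(1+\eps)\max\{\delta(S),\zeta\}$. Proposition~\ref{prop:cell} applies at this radius, because $(R/b)^k=2/\alpha$. All repetitions fail with probability at most $n^{-2}$, and there are at most $n$ steps. So, with probability at least $1-1/n$, at every step the points removed from the current set $S$ satisfy
\begin{equation}\label{eq:step}
e_i'\le(1+\eps)^2\big(\delta(S)+\zeta\big).
\end{equation}
This event does not depend on the competing subspaces. Assume that it holds.

Fix $U_1,\dots,U_Q$, and sort the distances as $e_{(1)}\ge\dots\ge e_{(n)}$. Let $|S|=m$, and take the $\lceil\eps m\rceil$ points of $S$ with the smallest $e_i$. Their distances are at most
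\[
e_{(m-\lceil\eps m\rceil+1)}\le e_{(\lceil(1-\eps)m\rceil)} .
\]
At least $\eps m/Q=\alpha m$ of them share a nearest subspace, so $\delta(S)\le e_{(\lceil(1-\eps)m\rceil)}$.

List the points in reverse order of removal. The $j$-th one is removed from a set of size at least $j$. By \eqref{eq:step}, its distance to the subspace of its cell is at most $(1+\eps)^2(e_{(\lceil(1-\eps)j\rceil)}+\zeta)$. For finite $p$, monotonicity gives
\[
\sum_{j=1}^ne_{(\lceil(1-\eps)j\rceil)}^p\le\int_0^ne_{(\lceil(1-\eps)u\rceil)}^p\,du\le\frac1{1-\eps}\sum_ie_i^p .
\]
By the triangle inequality,
\[
\|e'\|_p\le\frac{(1+\eps)^2}{1-\eps}\|e\|_p+(1+\eps)^2\zeta ,
\]
and this also holds for $p=\infty$. For $\eps\le1/5$, the two coefficients are at most $1+4\eps$ and $2$.
\end{proof}

Take $\eps=1/5$ and $p=2$. Using \eqref{eq:corr}, \eqref{eq:pc} and the inequality $(1.8x+2y)^2\le4x^2+22y^2$, the model $F$ returned satisfies
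\begin{equation}\label{eq:avg}
\cA(F)\le\|e'\|_2^2\le4\cA_*+22\zeta^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Each $T_q$ has at most $2\nn_q(\la)\le r$ eigenvalues above $\la$. Its other eigenvalues sum to at most $2\la\nn_q(\la)\le\la r$. Hence $\cA_*\le\la r$, and \eqref{eq:avg} gives $\|e'\|_2^2\le26\la r$.

Let $c$ be an output cell with subspace $W_c$. The matrix $T_c(T_c+\la I)^{-1}$ is dominated by both $I$ and $T_c/\la$. Splitting its trace along $W_c$ and $W_c^\perp$ gives
\[
\nn_c(\la)\le\dim W_c+\Tr\big((I-\Pi_{W_c})T_c\big)/\la .
\]
The average of the right side with weights $\rho_c$ is at most $r'+\|e'\|_2^2/\la$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
Applying the second hypothesis to the sum of the $Q$ subspaces shows that $D\le Qr$. Take $\eps=1$, $b=16r$, $\alpha=1/(2Q)$ and $k=2$. When the set $S$ remains, put
\[
R_1=\max\Big\{b,\frac{D|S|}{32n}\Big\},\qquad R_2=\frac{4Qb^2}{R_1}.
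\]
Then $R_1,R_2\ge b$ and $R_1R_2/b^2>1/\alpha$. We claim that, with probability at least $\alpha^2/2$, Algorithm~\ref{alg:probe} returns a subspace of dimension at most $8R_2$ within distance $2\delta$ of at least $|S|/(4Qb)$ points of $S$.

If $R_1=b$, both candidates have dimension at most $8R_2$. We then apply Proposition~\ref{prop:cell} to the points of $S$ near the most popular of the $Q$ subspaces. If $R_1>b$, the first candidate $W_1$ is not random, and it has dimension at most $D|S|/(4n)$. So at least $3|S|/4$ points of $S$ are farther than $2\delta$ from $W_1$. At least $\alpha|S|$ of these lie near one of the $Q$ subspaces, and we take them as $A$. The conclusion of Proposition~\ref{prop:cell} can then hold only with $t=2$. This proves the claim.

We repeat the call $\lceil4\alpha^{-2}\log n\rceil$ times and remove the points captured by such a subspace as a cell $c$. Every step succeeds with overall probability at least $1-1/n$. There are then at most $1+4Qb\log n$ cells, and
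\[
\rho_c\dim W_c\le2^{18}\,\frac{Qr^2}{D}\,\frac{|c|}{|S|}.
\]
The ratios $|c|/|S|$ sum to at most $\sum_{j=1}^n1/j\le1+\log n$.
\end{proof}

\subsection{Controlling the excess risk}\label{app:risk}

To control $\cB$, we change the norm on the feature space after each cell, so that directions where error has accumulated become expensive. The update is the matrix exponential rule of \cite{ak}.

\begin{lemma}\label{lem:spec}
Let $k\ge2$ and $\eps=1/5$. Within the bounds of Theorem~\ref{thm:main}, one can compute a model $F$ such that $\cB(F)\le40(\cB_*+\zeta^2)\log n$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
We run the procedure below for each $\tau=2^jn\zeta^2\le2n\kappa^2$ with $j\ge0$, and keep the model with the smallest $\cB(F)$. Since $\cB_*\le\kappa^2$, it suffices to analyze a run with
\[
n\cB_*\le\tau\le2n(\cB_*+\zeta^2).
\]

\emph{Reduction of dimension.} Let $F_*$ attain $\cB_*$, and let $d'=\min\{d,Qr\}$. Let $V$ hold the top $d'$ right singular vectors of $\Phi$, and let $\Psi=\Phi V$ have rows $\psi_i$. The matrix $\Pi_{F_*}\Phi$ has rank at most $Qr$, so
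\begin{equation}\label{eq:tail}
\|\Phi(I-VV^\top)\|^2\le\tau .
\end{equation}
The rows $u_i$ of $\Pi_{F_*}\Psi$ lie in $Q$ subspaces of dimension at most $r$, and
\begin{equation}\label{eq:res}
\sum_i(\psi_i-u_i)(\psi_i-u_i)^\top\preceq\tau I .
\end{equation}

\emph{Procedure.} Take $\alpha,R,\gamma$ as in Algorithm~\ref{alg:part}. Start with $S=[n]$ and the zero matrix $E\in\R^{d'\times d'}$. At each step put
\[
M=\frac{e^{E/\tau}}{\Tr e^{E/\tau}}+\frac{I}{d'},\qquad \delta^2=\frac{5\tau}{2|S|}.
\]
If $\gamma|S|>1$, perform one step of Algorithm~\ref{alg:part} on the features $M^{1/2}\psi_i$, using only this radius $\delta$. This yields a cell $c$ and a subspace $W$. If $\gamma|S|\le1$, let $c$ consist of any one $i\in S$, and let $W$ be the span of $M^{1/2}\psi_i$. For $i\in c$ set $\widetilde\psi_i=M^{-1/2}\Pi_WM^{1/2}\psi_i$. Remove $c$ from $S$, and add to $E$ the matrix
\[
E_c=\sum_{i\in c}(\psi_i-\widetilde\psi_i)(\psi_i-\widetilde\psi_i)^\top .
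\]
Let $F$ be the model given by the rows $\widetilde\psi_i$. We have $\|M\|\le2$ and $\delta\ge\zeta$, so the bounds on time, cells and dimension hold as before.

\emph{One step.} Since $\Tr M=2$, inequality \eqref{eq:res} gives $\sum_i\|M^{1/2}(\psi_i-u_i)\|^2\le2\tau$. Hence at most $4|S|/5$ terms exceed $\delta^2$. At least $|S|/(5Q)=\alpha|S|$ of the transformed points of $S$ are therefore within distance $\delta$ of one subspace of dimension at most $r$. By Proposition~\ref{prop:cell}, with probability at least $1-1/n$, every step with $\gamma|S|>1$ has
\[
\Tr(ME_c)\le2\gamma|S|\,(6\delta/5)^2\le8\gamma\tau .
\]
The other steps have $E_c=0$.

\emph{Accumulation.} We have $M\succeq I/d'$, and $\gamma\le1/(8Qr)$ because $k\ge2$. Thus $\|E_c\|\le8\gamma d'\tau\le\tau$, and so $e^{E_c/\tau}\preceq I+2E_c/\tau$. The Golden--Thompson inequality, $\Tr e^{X+X'}\le\Tr(e^Xe^{X'})$ for symmetric $X,X'$, gives
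\[
\Tr e^{(E+E_c)/\tau}\le\Tr e^{E/\tau}\,\Big(1+\frac{2\Tr(ME_c)}{\tau}\Big)\le e^{16\gamma}\Tr e^{E/\tau}.
\]
After at most $1+\gamma^{-1}\log n$ steps,
\[
\|E\|\le\tau(\log d'+16\gamma+16\log n)\le18\tau\log n .
\]
Finally, $\Phi\Phi^\top=\Psi\Psi^\top+\Phi(I-VV^\top)\Phi^\top$. Applying \eqref{eq:corr} to $\Psi$ and using \eqref{eq:tail}, we get $n\cB(F)\le\|E\|+\tau\le19\tau\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
For a fixed target, the inclusion $G\subseteq F$ gives
\begin{equation}\label{eq:split}
\E\,\rr(\bar f)\le\frac1n\|(I-\Pi_F)f_*\|^2+\frac1n\|(\Pi_F-\Pi_G)f_*\|^2+\frac{\sigma^2\dim G}{n}.
\end{equation}

\emph{Part (i).} Take $F$ from Lemma~\ref{lem:spec}. The first term of \eqref{eq:split} is at most $\cB(F)\|f_*\|_\hh^2$. By the definition of $G$, we have $\frac1n\|(\Pi_F-\Pi_G)\Phi\|^2\le\la$, so the second term is at most $\la\|f_*\|_\hh^2$. The third is at most $2\sigma^2\nn(\la)/n$.

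\emph{Part (ii).} Take $F$ from Algorithm~\ref{alg:part}. Let $\widetilde s_j\le s_j$ be the ordered eigenvalues of $\frac1n\Pi_FK_n\Pi_F$ and of $\frac1nK_n$. Averaging \eqref{eq:split} over $f_*$, with $\la=\sigma^2/n$, and using \eqref{eq:avg},
\[
\E\,\rr(\bar f)\le\cA(F)+\sum_j\min\{\widetilde s_j,\la\}\le4\cA_*+22\zeta^2+2\la\nn(\la).
\]
Conditioning on the model of $\hat f$ shows that $\E\,\rr(\hat f)\ge\cA_*$. Moreover, no estimator does better than the posterior mean, whose risk is
\[
\frac1n\Tr\big(K_n-K_n(K_n+\sigma^2I)^{-1}K_n\big)=\la\nn(\la).
\]
These two lower bounds give $4\cA_*+2\la\nn(\la)\le6\,\E\,\rr(\hat f)$.
\end{proof}

\subsection{The conditional lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $a'=k-c/2$, $a=k-c/3$, and an integer $h>12k^2/c$. Suppose that such an algorithm exists. Given a hypergraph with $n$ edges, we answer ``dense'' if $n>d^a$ and ``random'' if $n<r^{a'}$. Both answers are correct with probability tending to one.

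Otherwise, represent the edges by their indicator vectors, and put
\[
Q=\lceil n/r^{a'}\rceil=O(r^{2a-a'})=O(r^{k-c/6}).
\]
Run the algorithm $d$ times. Answer ``dense'' if and only if some run returns at least $d$ edges spanning at most $CrQ^{1/k}$ dimensions.

In the dense case, at least $r^{a'}\ge n/Q$ vectors lie in a coordinate subspace of dimension $r$. Since $n/Q\ge r^{a'}/2$, a successful run returns at least
\[
\tfrac12\,r^{a'-k+2+c}=\tfrac12\,r^{2+c/2}
\]
edges. This exceeds $d$ for large $d$.

In the random case, note that $CrQ^{1/k}=O(d^{1-c/(12k)})$. Any family of edges is supported on the vertices of a basis chosen among them. A family of this rank is therefore supported on $O(d^{1-c/(12k)})$ vertices. A fixed vertex set of that size spans $O(d^{a-hc/(12k)})$ edges in expectation, which is at most $1$ for large $d$. It thus spans $d$ or more edges with probability at most $1/d!$. There are at most $2^d$ vertex sets, so with probability tending to one no such family of $d$ edges exists, and we answer ``random''. This contradicts the conjecture.
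\end{proof}

\end{document}
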